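\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
\textbf{On the Fluctuations of a Divergent Spike: A Rank-One Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Diaconu's CLT for a separated divergent eigenvalue $l_\nu$ in a spiked covariance model with $n$ samples and a growing number $M$ of spikes. Deleting the one row of the data that carries $l_\nu$ reduces the problem to a scalar equation, and a variance bound for quadratic forms suffices to solve it. The argument needs only $M=o(n)$, in place of $\sqrt{\log n}/\log(n/M)\to0$. It identifies the deterministic part of the centering as $\frac1n\sum_{k\le M,\,k\ne\nu}l_k/(l_\nu-l_k)$, and it gives the statistical and oracle versions of the CLT in the same range of $M$.
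\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis estimates the large eigenvalues of a covariance matrix $\Sigma\in\mathbb{R}^{N\times N}$ by those of $\mathbf S_n=\frac1n\mathbf X_n\mathbf X_n^T$, where the columns of $\mathbf X_n$ are $n$ independent centered observations. When $N$ is comparable to $n$, these estimates are biased, and inference requires knowing both the bias and the fluctuations around it.

The standard setting for this question is Johnstone's spiked model~\cite{johnstone}, in which $M$ eigenvalues of $\Sigma$, the \textit{spikes}, may exceed one and the others equal one. For finitely many fixed spikes, Baik and Silverstein~\cite{baiksilv} found the limits of the sample eigenvalues. Paul~\cite{paul} and Bai and Yao~\cite{baiyao08} found the fluctuations of those that leave the bulk. Wang and Fan~\cite{wangfan} treated finitely many spikes tending to infinity. Cai, Han, and Pan~\cite{cai} allowed $M=o(n^{1/6})$ divergent spikes. Hu et al.~\cite{hu} proved a CLT for $M=o(n^{1/3})$ with Gaussian data and for $M=o(n^{1/5})$ under a fourth moment condition. The last two papers permit more general covariance structures than the one below.

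The widest range of $M$ known to us is due to Diaconu~\cite{diaconu}. Her main theorem is a CLT for a separated divergent spike when $\sqrt{\log n}/\log(n/M)\to0$, and it shows that the other spikes can enter the centering once $M$ reaches $\sqrt n$. Its proof takes about twenty pages.

In this paper, we prove that theorem in about two pages, using no result from~\cite{diaconu}. The proof works for all $M=o(n)$ and gives the centering in closed form. We also derive the statistical and oracle CLTs of~\cite{diaconu}. The eigenvector results of that paper are not considered here.

\subsection{Model and Eigenvalue Representation}\label{model}

We keep the model of~\cite{diaconu}. The positive constants $K,\gamma,\epsilon_0,\delta_0$ are fixed. Everything else, including the index $\nu\in\{1,\dots,M\}$ and the law of the entries, may depend on $n$.

\begin{itemize}
\item[$A1.$] $\Sigma=U\diag(l_1,\dots,l_N)U^T$ is deterministic, $U$ is orthogonal, $l_1\ge\dots\ge l_M\ge1$, and $l_k=1$ for $k>M$.
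\item[$A2.$] $\mathbf X_n=U\diag(\sqrt{l_1},\dots,\sqrt{l_N})\mathbf Z_n$, where $\mathbf Z_n=(z_{ki})\in\mathbb{R}^{N\times n}$ has i.i.d.\ entries of mean zero and variance one with $\|z_{11}\|_{\psi_2}\le K$, that is, $\E\exp(z_{11}^2/K^2)\le2$.
\item[$A3.$] $\gamma^{-1}\le N/n\le\gamma$.
\item[$A4.$] $M/n\to0$.
\item[$A5.$] $l_\nu\to\infty$, and both $l_{\nu-1}/l_\nu$ and $l_\nu/l_{\nu+1}$ are at least $1+\epsilon_0$ for large $n$. The condition on the first ratio is void if $\nu=1$.
\item[$A6.$] $\kappa:=\E z_{11}^4\ge1+\delta_0$.
\end{itemize}

Throughout, $n$ is large, $C$ denotes constants depending only on $K,\gamma,\epsilon_0$, and $\lambda_i(\cdot)$ is the $i$th largest eigenvalue. Put $\hat l_k=\lambda_k(\mathbf S_n)$. Let $Z_A$ and $Z_B$ consist of the rows of $\mathbf Z_n$ indexed by $A=\{1,\dots,M\}$ and $B=\{M+1,\dots,N\}$. Let $\mathcal M$ be the diagonal matrix of eigenvalues of $\frac1nZ_BZ_B^T$.

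We measure eigenvalues in units of $l_\nu$. For $J\subset\{1,\dots,N\}$, define
\[
y_k=\frac1{\sqrt n}(z_{k1},\dots,z_{kn})^T,\qquad a_k=\frac{l_k}{l_\nu},\qquad W_J=\sum_{k\in J}a_ky_ky_k^T\in\mathbb{R}^{n\times n},
\]
\[
R_J(t)=(tI-W_J)^{-1},\qquad Q_J(t)=W_JR_J(t)=tR_J(t)-I.
\]
\textit{The subscript $J$ is omitted when $J=\{1,\dots,N\}\setminus\{\nu\}$.} The matrix $W_{A\cup B}=W+y_\nu y_\nu^T$ equals $\frac1{nl_\nu}\mathbf X_n^T\mathbf X_n$, so it has the same nonzero eigenvalues as $\mathbf S_n/l_\nu$. The quantity of interest is therefore
\[
\mu:=\frac{\hat l_\nu}{l_\nu}=\lambda_\nu(W+y_\nu y_\nu^T).
\]
If $\mu$ is not an eigenvalue of $W$, then
\[
0=\det(\mu I-W-y_\nu y_\nu^T)=\det(\mu I-W)\,\bigl(1-y_\nu^TR(\mu)y_\nu\bigr).
\]
Hence $y_\nu^TR(\mu)y_\nu=1$, and multiplying by $\mu$ gives
\begin{equation}\label{secular}
\mu=\|y_\nu\|^2+y_\nu^TQ(\mu)y_\nu .
\end{equation}

This is the classical secular equation of a rank-one update~\cite{golub}. Combining such equations with estimates for quadratic forms is a standard way to study outliers~\cite{paul,baiyao08,bggm}. What distinguishes our argument is the choice of the unperturbed matrix. The proofs in~\cite{paul,cai,hu,diaconu} separate all the spikes from the bulk and then have to analyze an $M\times M$ random eigenvalue problem. We leave the other $M-1$ spikes inside $W$.

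\section{Discussion of Results}

The first statement locates the eigenvalues roughly. It is a variant of the consistency results in~\cite{shen} and~\cite[Proposition~1]{diaconu}, and is proved by the same kind of comparison. Set
\[
\delta=\frac{\epsilon_0}{3(1+\epsilon_0)},\qquad \rho=\frac Mn+\frac1{l_\nu},
\]
so that $\delta<1/3$ and $\rho\to0$.

\begin{prop}\label{gap}
Assume $A1$--$A5$. There are a constant $C_0=C_0(K,\gamma)$ and, for large $n$, an event $\Omega$ of probability at least $1-4e^{-\sqrt n}$ on which:
\begin{itemize}
\item[(a)] $|\mu-1|\le\delta$, and $\lambda_i(W_{A\cup B})\notin(1-2\delta,1+2\delta)$ for $i\ne\nu$;
\item[(b)] if $\nu\notin J$, then $W_J$ has no eigenvalue in $(1-2\delta,1+2\delta)$;
\item[(c)] $\lambda_{M+1}(W_J)\le\|W_B\|\le C_0/l_\nu$ for every $J$.
\end{itemize}
\end{prop}

All the expressions in the theorems below are defined on $\Omega$, and their values elsewhere do not affect the limits. Our main task is to prove the following.

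\begin{theorem}\label{main}
Assume $A1$--$A6$ and $\frac{l_\nu}{M/\sqrt n}\to\infty$. Then
\begin{equation}\label{clt}
\sqrt{\frac n{\kappa-1}}\Bigl(\frac{\hat l_\nu}{l_\nu}-1-\frac1n\tr\bigl(\mathcal M(\hat l_\nu I-\mathcal M)^{-1}\bigr)-x\Bigr)\Rightarrow N(0,1),
\end{equation}
where, for large $n$,
\begin{equation}\label{x}
x=\frac1n\sum_{k\le M,\,k\ne\nu}\frac{l_k}{l_\nu-l_k},\qquad |x|\le\Bigl(1+\frac1{\epsilon_0}\Bigr)\frac Mn .
\end{equation}
\end{theorem}

This contains~\cite[Theorem~1]{diaconu}. That theorem asserts (\ref{clt}) for some deterministic $x=x_{n,\nu,(l_i)_{i\le M}}$ with $|x|\le c(\epsilon_0)M/n$, and replaces $A4$ by the stronger condition $\sqrt{\log n}/\log(n/M)\to0$. Diaconu expected that this condition could be weakened.

The proof passes through an expansion of $\hat l_\nu$ in which $l_\nu$ may diverge arbitrarily slowly.

\begin{theorem}\label{expansion}
Under $A1$--$A5$,
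\[
\frac{\hat l_\nu}{l_\nu}=\frac1n\sum_{i=1}^nz_{\nu i}^2+\frac1n\sum_{k\le N,\,k\ne\nu}\frac{l_k}{l_\nu-l_k}+O_p\Bigl(\sqrt{\frac\rho n}\Bigr).
\]
\end{theorem}

The second sum is familiar. It is Lawley's bias formula in fixed dimension~\cite{lawley}, and it also comes from the outlier location formula of Bai and Yao~\cite{baiyao12} if all eigenvalues other than $l_\nu$ are regarded as the bulk.

\subsection{Statistical and Oracle Centerings}

As in~\cite{diaconu}, the centering can be made entirely random or entirely deterministic.

\begin{theorem}\label{statistical}
Under $A1$--$A6$,
\begin{equation}\label{stat}
\sqrt{\frac n{\kappa-1}}\Bigl(\frac{\hat l_\nu}{l_\nu}-1-\frac1n\sum_{k\le N,\,k\ne\nu}\frac{\hat l_k}{\hat l_\nu-\hat l_k}\Bigr)\Rightarrow N(0,1).
\end{equation}
If also $\frac{l_\nu}{M/\sqrt n}\to\infty$, then (\ref{clt}) holds with $x$ replaced by $\frac1n\sum_{k\le M,\,k\ne\nu}\hat l_k/(\hat l_\nu-\hat l_k)$.
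\end{theorem}

The second assertion extends~\cite[Theorem~3]{diaconu} from $M=o(n^{2/3})$ to $M=o(n)$. (The sum is printed with the opposite sign in that statement; our sign is the one at the start of its proof.) The centering in (\ref{stat}) does not involve $M$. It corresponds to an estimator of $l_\nu$ of the type studied by Bai and Ding~\cite{baiding} and Hu et al.~\cite{hu}.

\begin{theorem}\label{oracle}
Under $A1$--$A6$, with $x$ as in (\ref{x}),
\[
\sqrt{\frac n{\kappa-1}}\Bigl(\frac{\hat l_\nu}{l_\nu}-1-\frac{N-M}n\cdot\frac1{l_\nu-1}-x\Bigr)\Rightarrow N(0,1).
\]
\end{theorem}

This is the CLT of~\cite[Theorem~4]{diaconu}, without the logarithmic condition on $M$ and without a rate of growth for $l_\nu$.

Formula (\ref{x}) takes the place of~\cite[Theorem~2]{diaconu}, which describes $x$ as a root of a polynomial of degree at least $144$. The two descriptions agree up to $o(n^{-1/2})$ when $M=o(n^{3/4})$. For larger $M$, that root need not be a valid centering, as subsection~\ref{comparison} shows.

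\section{Ideas Behind the Proofs}

For $k\ne\nu$ and $J\not\ni\nu$, write
\[
b_k=\frac{a_k}{1-a_k}=\frac{l_k}{l_\nu-l_k},\qquad \theta_J=1+\frac1n\sum_{k\in J}b_k .
\]
With our convention on subscripts, $\theta=\theta_B+x$, and Theorem~\ref{expansion} says that $\mu-\theta\approx\|y_\nu\|^2-1$. Two observations lead from (\ref{secular}) to this approximation.

First, the norm of $Q(\theta)$ is bounded however large the other spikes are, and all but $M$ of its eigenvalues are $O(1/l_\nu)$. Since $Q(\theta)$ is independent of $y_\nu$, the form $y_\nu^TQ(\theta)y_\nu$ equals $\frac1n\tr Q(\theta)$ up to $o_p(n^{-1/2})$. For the same reason, $y_\nu^TQ(t)y_\nu$ varies slowly with $t$.

Second, this trace can be computed by deleting one more row, as in the usual derivation of the Marchenko--Pastur equation~\cite{mp,silvbai}. For $m=\frac1n\tr R_J(t)$, that equation reads
\[
tm\approx1+\frac1n\sum_{k\in J}\frac{a_km}{1-a_km}.
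\]
We need it only at $t=\theta_J$, where $m=1$ is a solution. There the error satisfies an exact linear identity, (\ref{identity}), whose coefficients have total size $O(\rho)$. This identity replaces the eigenvector series, its truncation, and the combinatorial moment estimates in~\cite[Section~5]{diaconu}.

Section~\ref{sec:gap} proves Proposition~\ref{gap}, and section~\ref{sec:main} proves Theorems~\ref{main} and~\ref{expansion}. Section~\ref{sec:switch} treats the other centerings. The appendix states the three standard inequalities we use: (\ref{W}), (\ref{SM}), and (\ref{QF}).

\section{Eigenvalue Consistency}\label{sec:gap}

\subsection{Proof of Proposition~\ref{gap}}

Apply (\ref{SM}) with $t=n^{1/4}$ to $Z_A^T$ and $Z_B^T$. This gives a deterministic $\eta\to0$ and an event $\Omega$ of the stated probability on which
\[
\Bigl\|\frac1nZ_AZ_A^T-I\Bigr\|\le\eta,\qquad \|W_B\|\le\frac{C_0}{l_\nu}.
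\]
Fix $J$, let $D=\diag(a_k)_{k\in J\cap A}$, and let $\alpha_1\ge\dots\ge\alpha_n$ be the diagonal entries of $D$ followed by zeros. The nonzero eigenvalues of $W_{J\cap A}$ are those of $D^{1/2}\Gamma D^{1/2}$, where $\Gamma$ is a principal submatrix of $\frac1nZ_AZ_A^T$. On $\Omega$,
\[
(1-\eta)D\preceq D^{1/2}\Gamma D^{1/2}\preceq(1+\eta)D,\qquad 0\preceq W_{J\cap B}\preceq W_B .
\]
Therefore (\ref{W}) gives
\begin{equation}\label{sandwich}
(1-\eta)\alpha_i\le\lambda_i(W_J)\le(1+\eta)\alpha_i+\|W_B\|,\qquad 1\le i\le n.
\end{equation}
Since $\alpha_{M+1}=0$, this proves (c). Next, $a_\nu=1$, and by $A5$ every other $a_k$ is at most $1-3\delta$ or at least $1+3\delta$. Thus (\ref{sandwich}) proves (a) and (b) as soon as $2\eta+C_0/l_\nu\le\delta$. \qed

\subsection{Resolvent Bounds}

Call $W_J$ \textit{good} if it has no eigenvalue in $(1-2\delta,1+2\delta)$ and $\lambda_{M+1}(W_J)\le C_0/l_\nu$. This property depends only on $(y_k)_{k\in J}$, and on $\Omega$ it holds for all $J\not\ni\nu$. If $W_J$ is good and $s,t\in[1-\delta,1+\delta]$, then
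\begin{equation}\label{bounds}
\|R_J(t)\|\le\frac1\delta,\qquad \|Q_J(t)\|\le C,\qquad \|Q_J(t)\|_1\le Cn\rho,
\end{equation}
\begin{equation}\label{resolvent}
Q_J(s)-Q_J(t)=(t-s)R_J(s)Q_J(t),
\end{equation}
where $\|\cdot\|_1$ is the sum of the absolute values of the eigenvalues. The first bound follows from the spectral gap, and the second from $Q_J(t)=tR_J(t)-I$. For the third, each of the $M$ largest eigenvalues of $W_J$ contributes at most $C$, and each of the others at most $C_0/(\delta l_\nu)$. Equation (\ref{resolvent}) is the resolvent identity multiplied by $W_J$.

By $A5$, $|b_k|\le1+1/\epsilon_0$ for $k\ne\nu$, which proves the bound in (\ref{x}). Since $b_k=1/(l_\nu-1)$ for $k\in B$, we also have
\begin{equation}\label{weights}
|\theta_J-1|\le\frac1n\sum_{k\ne\nu}|b_k|\le C\rho .
\end{equation}
In particular, every $\theta_J$ lies in $[1-\delta,1+\delta]$ for large $n$.

\section{The Main CLT}\label{sec:main}

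The following lemma is used twice, once for all rows but the $\nu$th and once for the rows in $B$. We first deduce the theorems from it and then prove it in subsection~\ref{sec:trace}.

\begin{lemma}\label{trace}
Assume $A1$--$A5$. For any deterministic $J=J(n)$ not containing $\nu$,
\[
\Delta_J:=\frac1n\tr Q_J(\theta_J)-(\theta_J-1)=O_p\Bigl(\frac\rho{\sqrt n}\Bigr).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{expansion}: Solving the Secular Equation}

Write $y=y_\nu$. Let $H=Q(\theta)$ if $W$ is good, and $H=0$ otherwise. Then $H$ is independent of $y$, and $\tr H^2\le\|H\|\,\|H\|_1\le Cn\rho$ by (\ref{bounds}). Applying (\ref{QF}) to $I$, and conditionally to $H$, gives
\[
\|y\|^2-1=O_p\Bigl(\frac1{\sqrt n}\Bigr),\qquad y^THy-\frac1n\tr H=O_p\Bigl(\sqrt{\frac\rho n}\Bigr),\qquad \|Hy\|=O_p(\sqrt\rho).
\]
On $\Omega$, equation (\ref{secular}) holds by Proposition~\ref{gap}(a),(b), and $Q(\mu)=H-(\mu-\theta)R(\mu)H$ by (\ref{resolvent}). Substituting and subtracting $\theta$, we get
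\[
(\mu-\theta)\bigl(1+y^TR(\mu)Hy\bigr)=\bigl(\|y\|^2-1\bigr)+\Bigl(y^THy-\frac1n\tr H\Bigr)+\Delta .
\]
Here $|y^TR(\mu)Hy|\le\delta^{-1}\|y\|\,\|Hy\|=O_p(\sqrt\rho)$, and $\Delta=O_p(\rho/\sqrt n)$ by Lemma~\ref{trace}. Since $\rho\to0$, division gives
\begin{equation}\label{linear}
\mu-\theta=\|y_\nu\|^2-1+O_p\Bigl(\sqrt{\frac\rho n}\Bigr),
\end{equation}
which is the assertion. \qed

\subsection{Proof of Theorem~\ref{main}}

By $A2$, $\E z_{11}^8\le C$. Together with $A6$, this verifies Lyapunov's condition for $\|y_\nu\|^2-1=\frac1n\sum_i(z_{\nu i}^2-1)$. Hence (\ref{linear}) yields, under $A1$--$A6$ alone,
\begin{equation}\label{cltheta}
\sqrt{\frac n{\kappa-1}}\,(\mu-\theta)\Rightarrow N(0,1).
\end{equation}
The matrices $\mathcal M/l_\nu$ and $W_B$ have the same nonzero eigenvalues, so the trace term in (\ref{clt}) equals $\frac1n\tr Q_B(\mu)$. As $\theta=\theta_B+x$, the centering in (\ref{clt}) minus $\theta$ is
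\[
\frac1n\tr Q_B(\mu)-(\theta_B-1)=\Delta_B+\frac1n\tr\bigl(Q_B(\mu)-Q_B(\theta_B)\bigr).
\]
The first term is $o_p(n^{-1/2})$ by Lemma~\ref{trace}. On $\Omega$, we have $\|Q_B(\theta_B)\|\le C_0/(\delta l_\nu)$. By (\ref{resolvent}), the second term is therefore bounded in absolute value by
\[
\frac C{l_\nu}|\mu-\theta_B|\le\frac C{l_\nu}\bigl(|\mu-\theta|+|x|\bigr)=O_p\Bigl(\frac1{l_\nu\sqrt n}+\frac M{nl_\nu}\Bigr)=o_p\Bigl(\frac1{\sqrt n}\Bigr).
\]
The last step is the only one that uses $\frac{l_\nu}{M/\sqrt n}\to\infty$. Now (\ref{clt}) follows from (\ref{cltheta}), $A6$, and Slutsky's lemma. \qed

\subsection{Proof of Lemma~\ref{trace}: A Linear Identity}\label{sec:trace}

Work on $\Omega$. For $k\in J$, put
\[
G=R_J(\theta_J),\qquad G_k=R_{J\setminus\{k\}}(\theta_J),\qquad p_k=a_ky_k^TGy_k,\qquad q_k=y_k^TG_ky_k .
\]
If $Y$ has columns $\sqrt{a_k}\,y_k$, $k\in J$, then the $p_k$ are the diagonal entries of the symmetric matrix $Y^TGY$. Its nonzero eigenvalues are those of $YY^TG=Q_J(\theta_J)$, so (\ref{bounds}) gives
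\[
|p_k|\le C,\qquad \sum_{k\in J}p_k=\tr Q_J(\theta_J).
\]
The resolvent identity $G-G_k=a_kGy_ky_k^TG_k$ implies $p_k=a_kq_k(1+p_k)$. Subtracting $a_k(1+p_k)$ from both sides and dividing by $1-a_k$, we find $p_k-b_k=b_k(1+p_k)(q_k-1)$. Summing over $k$,
\begin{equation}\label{identity}
\Delta_J=\frac1n\sum_{k\in J}b_k(1+p_k)(q_k-1).
\end{equation}

Let $\xi_k=q_k-\frac1n\tr G_k$ whenever $W_{J\setminus\{k\}}$ is good, whether or not $\Omega$ occurs, and let $\xi_k=0$ otherwise. Since $y_k$ is independent of $W_{J\setminus\{k\}}$, (\ref{QF}) and (\ref{bounds}) give $\E|\xi_k|\le C/\sqrt n$. From $Q_J(\theta_J)=\theta_JG-I$ we get $\Delta_J=\theta_J(\frac1n\tr G-1)$. Thus on $\Omega$,
\[
q_k-1=\xi_k+\frac1n\tr(G_k-G)+\frac{\Delta_J}{\theta_J}.
\]
The middle term is at most $2/(\delta n)$ in absolute value, because $G_k-G$ has rank at most one and norm at most $2/\delta$. Inserting this decomposition into (\ref{identity}) and using (\ref{weights}),
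\[
|\Delta_J|\le\frac Cn\sum_{k\in J}|b_k|\Bigl(|\xi_k|+\frac1n\Bigr)+C\rho|\Delta_J|\qquad\text{on }\Omega.
\]
For large $n$, $C\rho\le1/2$, and the last term can be absorbed on the left. Taking expectations and using (\ref{weights}) again gives $\E[|\Delta_J|\mathbf 1_\Omega]\le C\rho/\sqrt n$. Markov's inequality and $\mathbb P(\Omega)\to1$ finish the proof. \qed

\section{Changing the Centering}\label{sec:switch}

\subsection{Proof of Theorem~\ref{statistical}}

Work on $\Omega$, and write $\mu_i=\lambda_i(W_{A\cup B})$ and $w_i=\lambda_i(W)$. For $w\ge0$, let $g(w)=w/(\mu-w)$ if $|w-1|\ge2\delta$, and $g(w)=0$ otherwise. This function is bounded by $C$ and monotone on each of three intervals, so its total variation is at most $C$. By (\ref{W}), $\mu_1\ge w_1\ge\mu_2\ge\dots\ge\mu_n\ge w_n$, so the intervals $[w_i,\mu_i]$ have disjoint interiors. Since $g(0)=g(\mu)=0$, Proposition~\ref{gap} gives
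\[
\Bigl|\sum_{k\le N,\,k\ne\nu}\frac{\hat l_k}{\hat l_\nu-\hat l_k}-\tr Q(\mu)\Bigr|=\Bigl|\sum_{i=1}^n\bigl(g(\mu_i)-g(w_i)\bigr)\Bigr|\le C.
\]
Moreover, $\frac1n|\tr Q(\mu)-\tr Q(\theta)|\le C\rho|\mu-\theta|$ by (\ref{bounds}) and (\ref{resolvent}). The centering in (\ref{stat}) therefore differs from $\theta$ by at most
\[
\frac Cn+C\rho|\mu-\theta|+|\Delta|=o_p(n^{-1/2}),
\]
and (\ref{stat}) follows from (\ref{cltheta}).

For the second assertion, $W_A$ has rank at most $M$, so (\ref{W}) gives $\lambda_i(W_B)\le\mu_i\le\lambda_{i-M}(W_B)$ for $i>M$. On $[0,\|W_B\|]$, the function $g$ is increasing with values in $[0,C/l_\nu]$. Hence
\[
\sum_{i=M+1}^ng(\lambda_i(W_B))\le\sum_{k=M+1}^N\frac{\hat l_k}{\hat l_\nu-\hat l_k}\le\sum_{i=1}^{n-M}g(\lambda_i(W_B)).
\]
Each outer sum is within $CM/l_\nu=o(\sqrt n)$ of $\tr Q_B(\mu)=\tr(\mathcal M(\hat l_\nu I-\mathcal M)^{-1})$. The terms with $k>M$ in (\ref{stat}) can thus be replaced by this trace. \qed

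\subsection{Proof of Theorem~\ref{oracle}}

Since $\theta=1+\frac{N-M}n\cdot\frac1{l_\nu-1}+x$, the assertion is (\ref{cltheta}). \qed

\subsection{Comparison with the Polynomial Centering}\label{comparison}

None of the proofs above depends on this subsection. It concerns Theorem~2 in the arXiv version of~\cite{diaconu}; we have not compared it with the journal version.

Let $v$ be the $\nu$th column of the matrix $\mathcal M_\nu(z)$ in equation (2.3) there, so that $v_\nu=0$. All sums below run over $k\in A\setminus\{\nu\}$. Using $1-1/a_k=-1/b_k$, the polynomial equation of that theorem becomes $z=P(1+T+\dots+T^s)$, where $s\ge8$ and
\[
P=-2\sum v_k-n\sum\frac{v_k^2}{b_k}+\Bigl(\sum v_k\Bigr)^2,\qquad T=-n\sum\frac{v_k^2}{a_k}.
\]
Put $r=M/n$ and $\beta=\frac1n\sum b_k^2$. For $z=O(r)$, the geometric sum defining $v$ gives $v_k=-b_k(1+e_k)/n$ with $e_k=O(r)$ uniformly in $k$. Consequently,
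\[
P=\frac1n\sum b_k(1-e_k^2)+\bigl(x+O(r^2)\bigr)^2=x+x^2+O(r^3),\qquad T=-x-\beta+O(r^2).
\]
Every root of size $O(r)$ therefore equals $x-x\beta+O(r^3)$.

The correction $x\beta$ is negligible when $M=o(n^{3/4})$, but not in general. Take $M=\lfloor n^{4/5}\rfloor$, $\nu=2$, $l_1=2n$, $l_2=n$, and $l_3=\dots=l_M=n/2$. These values satisfy the hypotheses of~\cite{diaconu}, and $\sqrt n\,x\beta\sim n^{1/10}$. Two deterministic values of $x$ for which (\ref{clt}) holds must differ by $o(n^{-1/2})$, so the root cannot be used in this example. The existence statement in~\cite[Theorem~1]{diaconu} remains true, with $x$ given by (\ref{x}).

\appendix
\section{Standard Inequalities}

\textit{Weyl's inequalities} (\cite[Section~4.3]{hornjohnson}). If $H$ is symmetric and $E\succeq0$ has rank at most $r$, then, for all admissible $i$,
\begin{equation}\label{W}\tag{W}
\lambda_i(H)\le\lambda_i(H+E)\le\lambda_i(H)+\|E\|,\qquad \lambda_{i+r}(H+E)\le\lambda_i(H).
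\end{equation}

\medskip\noindent
\textit{Extreme singular values} (\cite[Theorem~4.6.1 and Lemma~3.4.2]{vershynin}). Let $Z\in\mathbb{R}^{n\times q}$ have independent entries of mean zero, variance one, and $\psi_2$-norm at most $K$. There is an absolute constant $c$ such that for each $t\ge0$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{SM}\tag{SM}
\sup_{\|u\|=1}\bigl|\,\|Zu\|-\sqrt n\,\bigr|\le cK^2(\sqrt q+t).
\end{equation}

\medskip\noindent
\textit{Quadratic forms.} If $H\in\mathbb{R}^{n\times n}$ is deterministic and symmetric, then
\begin{equation}\label{QF}\tag{QF}
\E\Bigl(y_k^THy_k-\frac1n\tr H\Bigr)^2\le\frac{\kappa+1}{n^2}\tr H^2,\qquad \E\|Hy_k\|^2=\frac1n\tr H^2,
\end{equation}
and $\kappa\le C$ by $A2$. To see this, write
\[
n\,y_k^THy_k-\tr H=\sum_iH_{ii}(z_{ki}^2-1)+2\sum_{i<j}H_{ij}z_{ki}z_{kj}.
\]
The summands are centered and uncorrelated, with total variance $(\kappa-1)\sum_iH_{ii}^2+2\sum_{i\ne j}H_{ij}^2$. This proves the inequality, and the equality follows from $\E y_ky_k^T=I/n$.

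\end{document}
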